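# THE PRICE OF TRUE CONSTRAINTS IN NONPARAMETRIC REGRESSION: CLASSIFICATION AND MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A true monotonicity restriction can be imposed on any regression estimate without increasing its error. We ask which other restrictions have this property. We consider arbitrary mixes of constant-coefficient linear constraints, each involving derivatives of one order, that admit an interval of constant functions. For $L^p$ error on a cube, with $1\le p<\infty$ and $p\ne2$, the property holds exactly when the mix reduces to constraints of order at most one. For uniform error, a strictly feasible mix must have order at most two, and its second order part must be expressible through semidefinite operators. This condition is also sufficient for periodic functions and, on a cube, for bounds on individual partial derivatives. When a strictly feasible second order mix violates it, every method of imposing the constraints doubles the error in the worst case. The loss also occurs in Gaussian regression. With three or more bounded derivatives and sufficiently many covariates, every estimator that obeys a true supermodularity restriction has asymptotic maximal uniform risk at least nearly twice that of a kernel estimator that ignores it.

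*JEL Classification:* C13, C14.

*Key words and phrases.* Shape restrictions, Kernel regression, Supermodularity, Maximum principle, Minimax risk.

## 1. Introduction and Overview

Economic theory often restricts the derivatives of a regression function, and there are now general tools for making an estimate comply. Hall & Huang (2001) obtain a monotone kernel estimate by reweighting the responses. Racine, Parmeter & Du (2009) extend the device to any mix of equalities and inequalities on derivatives of any order, including supermodularity and additive separability. Their theory compares the constrained and unconstrained estimates when the constraint is slack, or binds on a hyperplane. Behind such work lies a more basic question. If a restriction is true, can it always be imposed without making the estimate worse?

For integrated squared error the answer is yes, since projection on a closed convex set moves an estimate no farther from any member of the set; see Mammen, Marron, Turlach & Wand (2001). For other measures of error, including the uniform error that governs confidence bands, the relevant work is of three kinds.

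(i) Guarantees for particular constraints. Isotonic regression (Robertson, Wright & Dykstra (1988)) and rearrangement (Chernozhukov, Fernández-Val & Galichon (2009)) never increase the $L^p$ error. The least concave majorant never increases the uniform error (Marshall (1970)). The work closest to ours is Chen, Chernozhukov, Fernández-Val, Kostyshak & Luo (2021), who give such operators for range restrictions, monotonicity, convexity, quasi-convexity and certain combinations of these.

(ii) Negative results for particular estimators. Kur, Gao, Guntuboyina & Sen (2024), for example, show that convex least squares is suboptimal in five or more dimensions. Results of this kind leave open the possibility that another constrained estimator does well.

(iii) The geometry of sets onto which a Banach space can be retracted without increasing distances. See Beauzamy & Maurey (1977) and Davis & Enflo (1989) for $\ell_p$, and Blatter & Cheney (1974) and Descombes & Pavón (2017) for the supremum norm. In sequence spaces, the inequalities that qualify involve at most two coordinates when $p\neq 2,\infty$, and have one dominant coordinate when $p=\infty$. This guides our results, but does not treat differential constraints or sampling error.

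We determine how far the guarantees in (i) extend within the class of constraints defined in Section 2.1. For finite $p\ne2$ they stop at first derivatives. For uniform error and strictly feasible constraints they stop at second order inequalities that obey a maximum principle. Inequalities of this kind can be mixed even when their signs are opposite, freely for periodic functions and in the main cases of interest on a cube. Supermodularity and additivity fall outside this class, and each costs a factor of two, the most that any constraint can cost.

One might suspect that this factor arises only for contrived initial estimates. Our main statistical result shows that, for supermodularity, it appears in the minimax risk of Gaussian regression. If the function has at least three bounded derivatives and there are sufficiently many covariates, an unconstrained kernel estimator asymptotically beats *every* supermodular estimator by a factor arbitrarily close to two. No choice of weights, bandwidth, basis or penalty avoids the loss.

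Section 2 defines the problem, constructs the constrained estimator and states the results. Section 3 applies them to familiar restrictions, and Section 4 concludes. Proofs are in Appendix A.

## 2. Imposing the Constraints and the Resulting Error

### 2.1. The Constraints and the Estimator

Let $\mathcal J$ be the cube $[0,1]^r$ or the torus $\mathbb R^r/\mathbb Z^r$. Write $D^kg$ for the symmetric array of $k$th order partial derivatives of $g$. The constraints are

$$D^kg\in A_k,\qquad k=0,\dots,m,\tag{1}$$

where each $A_k$ is closed and convex and $A_m$ is not the whole space. We call $m$ the *order* of the mix. Equivalently, (1) is a finite or infinite list of inequalities

$$Lg\ge c,\qquad L=\sum_{|\mathbf s|=k}\alpha_{\mathbf s}\partial^{\mathbf s},$$

with $k$, $c$ and the constants $\alpha_{\mathbf s}$ varying along the list. An equality is a pair of inequalities. For nonsmooth $g$ the inequalities are understood in the sense of distributions on the interior of $\mathcal J$. We write $Lg=\langle L,D^kg\rangle$, and $L(\xi)=\sum\alpha_{\mathbf s}\xi^{\mathbf s}$ for the symbol of $L$.

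**Assumption 2.1.**

(i) Each $A_k$ contains $0$, and $0$ is interior to $A_0$.

(ii) (Strict feasibility.) On the cube, each $A_k$ has nonempty interior. On the torus, $0$ is interior to each $A_k$.

Part (i) is maintained throughout, and can often be arranged by subtracting a known affine function. Part (ii) excludes equalities and is used only where stated.

Let $\mathcal C=\mathcal C_\infty$ be the set of continuous functions on $\mathcal J$ that satisfy (1). For $p<\infty$, let $\mathcal C_p$ be the set of functions in $L^p(\mathcal J)$ that do so. The *price* $\kappa_p$ is the infimum of those $\kappa$ for which every continuous initial estimate $f$ can be replaced by some $q\in\mathcal C_p$ with

$$\|q-g\|_p\le\kappa\,\|f-g\|_p\qquad\text{for all }g\in\mathcal C.\tag{2}$$

The constraints are *free* if (2) can always be achieved with $\kappa=1$. Every mix is free for $p=2$. Taking $q$ to be nearly closest to $f$ shows that $\kappa_p\le2$ for all $p$.

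A constraint $\operatorname{tr}(BD^2g)\ge c$ is of *convex type* if $B$ is positive semidefinite, and of *concave type* if $B$ is negative semidefinite. The mix is *elliptic* if $m\le2$ and its second order part can be described by constraints of these two types.

For an elliptic mix, let $\mathcal C^+$ consist of the continuous functions that satisfy the first order constraints and those of convex type. Define $\mathcal C^-$ in the same way with the concave type. Put

$$\mathsf Vf=\sup\{g\in\mathcal C^+:g\le f\},\qquad \mathsf Uf=\inf\{g\in\mathcal C^-:g\ge f\},$$

and let $\mathsf T$ truncate values to the interval $A_0$. On the torus our constrained estimator is $\mathsf U\mathsf V\mathsf Tf$, where $f$ is any initial estimate. On the cube we use variants in which envelopes are taken along slices. The construction resembles the double envelope of Lasry & Lions (1986). What must be shown is that the second envelope preserves the constraints imposed by the first.

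### 2.2. Theoretical Properties

Theorem 2.1 treats finite $p$. Theorems 2.2 and 2.3 give sufficient and necessary conditions for $p=\infty$, and Corollary 2.1 records where they meet.

**Theorem 2.1.** *Let $\mathcal J$ be the cube.*

*(i) If the constraints of order two or more are implied by those of order one, the $L^2$ projection on $\mathcal C_2$ satisfies (2) with $\kappa=1$ for all $1\le p<\infty$.*

*(ii) Otherwise $\kappa_p>1$ for every $1\le p<\infty$ with $p\ne2$.*

Part (i) follows from a classical truncation argument (see Bénilan & Crandall (1991)). Part (ii) shows that it has no extension within (1).

**Theorem 2.2.** *Suppose that the mix is elliptic and that one of the following holds.*

*(a) $\mathcal J$ is the torus.*

*(b) $\mathcal J$ is the cube, and the covariates split into two groups $x'$ and $x''$, either of which may be empty. Each constraint involves derivatives in one group only. The second order constraints are of convex type in $x'$ and of concave type in $x''$.*

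*(c) $\mathcal J$ is the cube, and the constraints are bounds on $g$, on the $\partial g/\partial x_i$ and on the $\partial^2g/\partial x_i^2$.*

*Then there is an order-preserving map $\mathsf O:C(\mathcal J)\to\mathcal C$ that fixes every member of $\mathcal C$ and satisfies $\|\mathsf Of-\mathsf Of'\|_\infty\le\|f-f'\|_\infty$. In particular, the constraints are free for $p=\infty$.*

Applying $\mathsf O$ to the edges of a confidence band therefore gives a band whose edges satisfy the constraints, with no less coverage and no greater maximal width.

Under Assumption 2.1(ii), call $L$ *essential* if $\{H:\langle L,H-H_0\rangle\ge0\}$ is the only supporting half-space of $A_m$ at some boundary point $H_0$. For a finite list, the essential operators are those of the irredundant constraints of highest order. We say that $L$ has an *interaction* if there are real vectors $\xi,\zeta$ with

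$$L(\xi)=L(\zeta)=0\ne L(\xi-\zeta).\tag{3}$$

Every mixed partial derivative has an interaction. So does every indefinite second order operator, as one sees by diagonalizing it.

**Theorem 2.3.** *Let Assumption 2.1(ii) hold, on the cube or the torus.*

*(i) If the mix is not elliptic, then $\kappa_\infty>1$.*

*(ii) If an essential operator has an interaction, then $\kappa_\infty=2$. This is so for every mix of order two that is not elliptic.*

Call $\partial/\partial x_i$ and $\partial^2/\partial x_i^2$ the *simple* derivatives.

**Corollary 2.1.** *Let $p=\infty$.*

*(i) On the torus, a strictly feasible mix is free if and only if it is elliptic. If its order is two, its price is either $1$ or $2$.*

*(ii) On the cube, finitely many constant bounds $l_{\mathbf s}\le\partial^{\mathbf s}g\le u_{\mathbf s}$ with $l_{\mathbf s}<u_{\mathbf s}$ are free if and only if every derivative of positive order that has a finite bound is simple.*

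*(iii) On the cube, require each of finitely many partial derivatives of positive order to be nonnegative, nonpositive or zero. Discard any that is a derivative of another one set to zero. The mix is free if and only if those remaining are simple.*

*(iv) On the cube with $r\ge2$, additive separability has price $2$.*

### 2.3. Minimax Risk

Let $\mathcal J$ be the cube and $\mathcal I=[-1,2]^r$. We observe

$$Y_i=g(X_i)+\varepsilon_i,$$

where the $X_i$ are the points of the grid $n^{-1/r}\mathbb Z^r$ in $\mathcal I$ and the $\varepsilon_i$ are independent standard normal. Fix an integer $\beta$. Let $[g]$ be the supremum, over unit vectors $e$, of the $L^\infty$ norm of the $\beta$th derivative of $g$ in direction $e$. Put

$$\mathcal H=\{g\in W^{\beta,\infty}(\mathcal I):|g|\le1,\ [g]\le1\}.$$

Define

$$R_n=\inf_{\hat g}\ \sup_{g\in\mathcal H\cap\mathcal C}E\|\hat g-g\|_\infty .$$

The norm and the constraints refer to $\mathcal J$, and $\hat g$ ranges over all estimators with values in $C(\mathcal J)$. Let $R_n^c$ be the same infimum over estimators with values in $\mathcal C$. Always $R_n\le R_n^c\le2R_n$. In cases (b) and (c) of Theorem 2.2, $R_n^c=R_n$ for every $n$.

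We compare $R_n^c$ with the risk of the unconstrained kernel estimator

$$\tilde g(x)=\frac1{nh^r}\sum_iK\Big(\frac{X_i-x}{h}\Big)Y_i.\tag{4}$$

**Theorem 2.4.** *Let $L\neq0$ be a homogeneous operator of order $m$ in the first $d$ covariates, with either $m\ge3$, or $m=2$ and $L$ indefinite. Let $\beta>m$. There are $\kappa>1$ and $r_0$ with the following property. For each $r\ge r_0$ there are a smooth compactly supported kernel $K$ and bandwidths $h\asymp(n^{-1}\log n)^{1/(2\beta+r)}$ such that*

$$\liminf_{n\to\infty}\ \frac{R_n^c}{\sup_{g\in\mathcal H}E\|\tilde g-g\|_\infty}\ \ge\ \kappa\tag{5}$$

*for every strictly feasible mix of order $m$ in which $A_m$ is a cone and $L$ is essential. If $L$ has an interaction, $\kappa$ may be any number below $2$, with $r_0$ depending on $\kappa$.*

The cone condition says that the constraints of highest order are sign restrictions. The denominator in (5) is at least $R_n$. When $L$ has an interaction, the ratio $R_n^c/R_n$ therefore approaches $2$ as first $n$ and then $r$ grows.

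The mechanism is as follows. At many separate locations, the truth may be one of several functions that lie close to a common center, although no constrained function is comparably close to all of them. A constrained estimator must rule out one candidate at each location, and somewhere it rules out the truth. In high dimension, a small reduction in the scale of the candidates makes them much harder to distinguish, so almost the whole factor survives.

## 3. Illustrations

Table 1 applies the results to common restrictions on the cube. Constant returns to scale refers to the logarithmic form $\sum_i\partial g/\partial x_i=1$, which meets Assumption 2.1(i) after $x_1$ is subtracted from $g$.

TABLE 1. The cost of imposing a true restriction.

| Restriction | $1\le p<\infty$, $p\ne2$ | $p=\infty$ |
|---|---|---|
| Range, monotonicity, bounded slopes | free | free |
| Constant returns to scale | free | free |
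| Concavity, with or without monotonicity | price $>1$ | free |
| Bounds on own second derivatives | price $>1$ | free |
| Convex in $x'$ and concave in $x''$ | price $>1$ | free |
| Sign of an own third derivative | price $>1$ | price $>1$ |
| Supermodularity | price $>1$ | price $2$ |
| Additive separability | price $>1$ | price $2$ |

A restricted profit function that is convex in prices and concave in fixed inputs falls under Theorem 2.2(b). Both curvature conditions, together with monotonicity in any covariates, can be imposed without increasing the uniform error in any sample.

Now consider a production function that is increasing in all inputs, with all inputs complements. Here $\partial^2/\partial x_1\partial x_2$ is essential, so Theorem 2.4 applies for every $\beta\ge3$ with $\kappa$ near $2$. With sufficiently many inputs and a large sample, imposing monotonicity alone on (4) gives about half the maximal uniform risk of the best estimator that also imposes complementarity.

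## 4. Concluding Remarks

Knowing that a restriction holds cannot raise the minimax risk, but requiring the estimate to satisfy it can. For the constraints studied here, whether a loss can be ruled out depends on their order and, for uniform error, on a maximum principle.

Several questions remain open. On the cube we have not classified elliptic mixes outside cases (b) and (c), or general systems of equalities under uniform error. Bounds that vary with $x$, and single constraints that combine different orders, are not covered. The threshold $r_0$ is not computed and may be large, so Theorem 2.4 does not give the minimax ratio for a small number of covariates.

## References

Beauzamy, B. & Maurey, B. (1977), 'Points minimaux et ensembles optimaux dans les espaces de Banach', *Journal of Functional Analysis* **24**, 107–139.

Bénilan, P. & Crandall, M. G. (1991), Completely accretive operators, *in* 'Semigroup Theory and Evolution Equations', Dekker.

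Blatter, J. & Cheney, E. W. (1974), 'Minimal projections on hyperplanes in sequence spaces', *Annali di Matematica Pura ed Applicata* **101**, 215–227.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S. & Luo, Y. (2021), 'Shape-enforcing operators for generic point and interval estimators of functions', *Journal of Machine Learning Research* **22**. arXiv:1809.01038.

Chernozhukov, V., Fernández-Val, I. & Galichon, A. (2009), 'Improving point and interval estimators of monotone functions by rearrangement', *Biometrika* **96**, 559–575.

Davis, W. J. & Enflo, P. (1989), Contractive projections on $\ell_p$ spaces, *in* 'Analysis at Urbana I', Cambridge University Press.

Descombes, D. & Pavón, M. (2017), 'Injective subsets of $l_\infty(I)$', *Advances in Mathematics* **317**, 91–107.

Donoho, D. L. (1994), 'Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery', *Probability Theory and Related Fields* **99**, 145–170.

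Hall, P. & Huang, L.-S. (2001), 'Nonparametric kernel regression subject to monotonicity constraints', *Annals of Statistics* **29**, 624–647.

Korostelev, A. P. (1993), 'An asymptotically minimax regression estimator in the uniform norm up to exact constant', *Theory of Probability and its Applications* **38**, 737–743.

Kur, G., Gao, F., Guntuboyina, A. & Sen, B. (2024), 'Convex regression in multidimensions: Suboptimality of least squares estimators', *Annals of Statistics* **52**. arXiv:2006.02044.

Lasry, J.-M. & Lions, P.-L. (1986), 'A remark on regularization in Hilbert spaces', *Israel Journal of Mathematics* **55**, 257–266.

Mammen, E., Marron, J. S., Turlach, B. A. & Wand, M. P. (2001), 'A general projection framework for constrained smoothing', *Statistical Science* **16**, 232–248.

Marshall, A. W. (1970), Discussion of Barlow and van Zwet's paper, *in* M. L. Puri, ed., 'Nonparametric Techniques in Statistical Inference', Cambridge University Press.

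Racine, J. S., Parmeter, C. F. & Du, P. (2009), Constrained nonparametric kernel regression: Estimation and inference. Working paper.

Robertson, T., Wright, F. T. & Dykstra, R. L. (1988), *Order Restricted Statistical Inference*, Wiley.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

## Appendix A. Proofs

We begin with three lemmas. Lemma A.1 gives the properties of the envelopes needed for Theorem 2.2. Lemma A.2 constructs the configuration behind Theorems 2.3 and 2.4. Lemma A.3 supplies the kernel in Theorem 2.4.

Throughout, $\chi_R(x)=\chi(|x|^2/R^2)$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. We use two elementary facts.

**(F1)** If $\psi(t)=O(1+|t|^j)$ on $\mathbb R$ and $\psi^{(k)}$ has constant sign for some $k\ge j+2$, then $\psi$ is a polynomial. Indeed, $\int\psi^{(k)}\chi_R=O(R^{j+1-k})\to0$, so $\psi^{(k)}=0$.

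**(F2)** Let $L$ be essential at $H_0$, and let $\mathcal T$ be a compact subset of $\{H:\langle L,H\rangle>0\}$. Then $H_0+\lambda\mathcal T\subset\operatorname{int}A_m$ for all small $\lambda>0$. Indeed, the open convex sets $(\operatorname{int}A_m-H_0)/\lambda$ increase to this half-space as $\lambda\downarrow0$.

**Lemma A.1.** *A continuous function that is a pointwise supremum of members of $\mathcal C^+$ belongs to $\mathcal C^+$. The operator $\mathsf V$ maps $C(\mathcal J)$ into $\mathcal C^+$, fixes $\mathcal C^+$, preserves order, commutes with the addition of constants, and is concave. The symmetric statements hold for $\mathcal C^-$ and $\mathsf U$; in particular, $\mathsf U$ is convex.*

*Proof of Lemma A.1.* The set $\mathcal C^+$ is convex and uniformly closed, contains $0$, and is invariant under adding constants. For smooth $g_1,g_2$, consider $\tau\log(e^{g_1/\tau}+e^{g_2/\tau})$. Its gradient is a convex combination of the two gradients. Its Hessian is the same combination of the two Hessians plus a positive semidefinite matrix. Mollifying and letting $\tau\to0$ shows that $\mathcal C^+$ is closed under maxima. Dini's theorem gives the first assertion.

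The only other point needing proof is the continuity of $\mathsf Vf$. On the torus, translation invariance shows that $\mathsf Vf$ inherits the modulus of continuity $\omega$ of $f$. On the cube, $\mathsf Vf$ is lower semicontinuous. If $g\in\mathcal C^+$, $y\in\mathcal J$ and $0<\lambda<1$, then $x\mapsto g((1-\lambda)x+\lambda y)$ lies in $\mathcal C^+$, by Assumption 2.1(i). Hence

$$\mathsf Vf(x)\ge\mathsf Vf((1-\lambda)x+\lambda y)-\omega(\lambda\sqrt r).$$

As $y$ varies, the points $(1-\lambda)x+\lambda y$ cover a relative neighborhood of $x$ in the cube. So $\mathsf Vf$ is also upper semicontinuous. □

**Lemma A.2.** *Let $L\ne0$ be a homogeneous operator of order $m$ on $\mathbb R^d$, with $m\ge3$ or with an interaction. There are $\kappa_0>1$, $\eta>0$, a ball $\Omega$ and functions $f,u_1,\dots,u_N\in C_c^\infty(\Omega)$ such that*

*(i) $\|u_i-f\|_\infty\le1$ and $Lu_i\ge-\eta$ for all $i$;*

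*(ii) every continuous $q$ with $Lq\ge-3\eta$ on $\Omega$ satisfies $\max_i\sup_\Omega|q-u_i|\ge\kappa_0$.*

*If $L$ has an interaction, $\kappa_0$ may be taken arbitrarily close to $2$.*

*Proof of Lemma A.2.* Suppose first that (3) holds, which forces $m\ge2$. Fix a small $\epsilon>0$. Let $k\ge0$ be smooth and $1$-periodic, with integral one over a period and support within $\epsilon$ of the integers. Put $v=(\xi-\zeta)\cdot x$ and

$$a_\theta(x)=v-\int_{\zeta\cdot x}^{\xi\cdot x}k(t-\theta)\,dt,\qquad0\le\theta\le1.$$

This is a smooth periodic function of $\xi\cdot x$ minus the same function of $\zeta\cdot x$. Hence $La_\theta=0$, and all derivatives of $a_\theta$ are bounded.

Write $\{v\}$ for the fractional part of $v$. Then $\{v\}-1\le a_\theta(x)\le\{v\}$. When $2\epsilon\le\{v\}\le1-2\epsilon$, each bound is attained for some $\theta$. Choose a finite set $\Theta$ such that every $a_\theta$ is uniformly within $\epsilon$ of one with index in $\Theta$. Mollifying the midpoint of $\max_\Theta a_\theta$ and $\min_\Theta a_\theta$ gives a smooth $f_0$ with

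$$|a_\theta-f_0|\le\tfrac12+\epsilon,\qquad\theta\in\Theta.\tag{A1}$$

We claim that there are a ball $B$ and $\eta_0>0$ such that no continuous $q$ satisfies

$$Lq\ge-\eta_0\quad\text{and}\quad\max_{\theta\in\Theta}|q-a_\theta|\le1-5\epsilon\qquad\text{on }B.\tag{A2}$$

If not, a weak-star limit gives a bounded $q$ on $\mathbb R^d$ with $Lq\ge0$ that satisfies the second inequality almost everywhere. It follows that

$$q\le-\epsilon\ \text{ where }\{v\}\in[2\epsilon,3\epsilon],\qquad q\ge\epsilon\ \text{ where }\{v\}\in[1-3\epsilon,1-2\epsilon].$$

Average the translates of $q$ over growing balls in the hyperplane $v=0$, and take another weak-star limit. The result is a bounded function $Q(v)$ that obeys the last display and satisfies $L(\xi-\zeta)Q^{(m)}\ge0$. By (F1) it is constant, a contradiction.

Take $R$ so large that $\chi_R=1$ on $B$ and $|L(\chi_Ra_\theta)|\le\eta_0/3$ for $\theta\in\Theta$. Dividing $\chi_Ra_\theta$, $\chi_Rf_0$ and $\eta_0/3$ by $\frac12+\epsilon$ gives the $u_i$, $f$ and $\eta$, with $\kappa_0=(1-5\epsilon)/(\frac12+\epsilon)$.

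Now suppose that $m\ge3$. Choose $f_0\in C_c^\infty$ and a smooth compactly supported probability density $\phi$ with $\int\phi\,Lf_0=-4$. Take $\epsilon>0$ with $2\epsilon\|L\phi\|_1<1$. For large $\Lambda$, the quadratics

$$Q_z^\pm(x)=f_0(z)+\nabla f_0(z)\cdot(x-z)\pm\Lambda|x-z|^2$$

satisfy $Q_z^-\le f_0\le Q_z^+$ everywhere. Choose finitely many $z$ so that $\max_zQ_z^-$ and $\min_zQ_z^+$ are within $\epsilon$ of $f_0$ on the support of $\phi$.

Since $m\ge3$, we can choose $R$ with $|L(\chi_RQ_z^\pm)|\le1/2$ and with $\chi_R=1$ on the supports of $f_0$ and $\phi$. Let $a=\max_{z,\pm}\|\chi_R(Q_z^\pm-f_0)\|_\infty$. Choose $R'\ge2R$ with $a|L\chi_{R'}|\le1/2$, and put

$$u_z^\pm=\chi_RQ_z^\pm\mp a\chi_{R'}.$$

Then $|u_z^\pm-f_0|\le a$ and $Lu_z^\pm\ge-1$. If $q$ is within $a+\epsilon$ of every $u_z^\pm$, then $|q-f_0|\le2\epsilon$ on the support of $\phi$, and so $\int\phi\,Lq<-3$. Dividing by $a$ proves the lemma with $\eta=1/a$ and $\kappa_0=1+\epsilon/a$. □

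The next lemma is a form of the duality between kernels and extremal functions used by Donoho (1994).

**Lemma A.3.** *For every $\epsilon>0$ there are $K\in C_c^\infty(\mathbb R^r)$ and a function $\psi$ on $\mathbb R^r$, vanishing at infinity, such that*

$$\psi(0)=\|\psi\|_\infty=1,\qquad[\psi]\le1,\qquad\|K\|_2\|\psi\|_2\le3,$$

*and $|u(0)-\int Ku|\le(1+\epsilon)[u]$ for every $u$ defined on a ball that contains the support of $K$.*

*Proof of Lemma A.3.* On the ball $B_R$ of radius $R$ about the origin, let

$$\mu_R=\inf\{\|u\|_{L^2(B_R)}:u(0)=1,\ [u]\le1\}.$$

A set on which $[u]$ and $\|u\|_2$ are bounded is relatively compact in the uniform norm. Thus $\mu_R>0$. Also $\mu_R$ increases to a finite limit $\mu$.

A diagonal argument gives $\psi$ on $\mathbb R^r$ with $\psi(0)=1$, $[\psi]\le1$ and $\|\psi\|_2\le\mu$. Compactness of its translates shows that it vanishes at infinity. Translating, and dividing by its value at a maximum of $|\psi|$, we may assume that $\|\psi\|_\infty=1$.

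Fix $R$ with $\mu_R\ge\mu/2$. Every $u$ on $B_R$ satisfies

$$|u(0)|\le[u]+\|u\|_2/\mu_R,$$

because $u/u(0)$ is admissible whenever $|u(0)|>[u]$. By the Hahn–Banach theorem there is $K_0\in L^2(B_R)$ with $\|K_0\|_2\le1/\mu_R$ and $|u(0)-\int K_0u|\le[u]$.

Approximate $K_0$ in $L^2$ by $K\in C_c^\infty(B_R)$ with the same moments of order below $\beta$. Subtracting the Taylor polynomial of $u$ gives $|\int(K-K_0)u|\le C\|K-K_0\|_2[u]$. A close enough approximation therefore has the stated properties. Since $K$ is supported in a ball concentric with $B_R$, we take the ball in the statement to be any ball containing $B_R$; only this case is used below. □

*Proof of Theorem 2.1.* (i) Let $q$ be the projection of $f$, and let $g\in\mathcal C$. Let $\varphi$ be smooth, with $\varphi(0)=0$ and $0\le\varphi'\le1$. Then $q-\varphi(q-g)\in\mathcal C_2$. For smooth $q$ and $g$ this holds because its value and gradient are convex combinations of theirs, and the general case follows by mollification.

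The projection inequality gives $\int(f-q)\varphi(q-g)\ge0$. By scaling, this holds for every smooth nondecreasing Lipschitz $\varphi$ with $\varphi(0)=0$. If $\Phi'=\varphi$ and $\Phi(0)=0$, convexity yields

$$\int\Phi(q-g)\le\int\Phi(f-g).$$

Let $\Phi(t)\to|t|^p$ locally uniformly and apply Fatou's lemma.

(ii) Let $Lg\ge c$ be a constraint of order $k\ge2$ that is not implied by $\nabla g\in A_1$. Its symbol cannot vanish on the span of $A_1$, since then $\nabla g\in A_1$ would give $Lg=0\ge c$. As $A_1$ has interior points in its span, there is $\xi\in A_1$ with $L(\xi)\ne0$.

Let $x_0$ be the center of the cube. For small $\delta>0$, and after shrinking $\xi$, the functions $g_1=\delta$, $g_2=-\delta$ and $g_3=\xi\cdot(x-x_0)$ belong to $\mathcal C$. The unique pointwise minimizer of $\sum_i|f-g_i|^p$ is $f=\delta\psi(g_3/\delta)$, where

$$\psi(t)=\arg\min_a\{|a-1|^p+|a+1|^p+|a-t|^p\}.$$

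The function $\psi$ is continuous and odd, and $0\le\psi(t)\le t$ for $t\ge0$. It is not linear. For $p=1$ it is truncation to $[-1,1]$. For $p>1$, the identity $\psi(t)=\gamma t$ would require

$$(1+\gamma t)^{p-1}-(1-\gamma t)^{p-1}=((1-\gamma)t)^{p-1}$$

for small $t>0$, which forces $p=2$.

Suppose that $f\in\mathcal C_p$ for all small $\delta$. Then $L(\xi)\psi^{(k)}\ge c\,\delta^{k-1}$ on intervals that exhaust $\mathbb R$, so $\psi^{(k)}$ has constant sign. If $k\ge3$, (F1) and linear growth make $\psi$ linear. If $k=2$, then $\psi$ is odd and either convex or concave, so it is again linear. Hence $f\notin\mathcal C_p$ for some small $\delta$.

It follows that

$$\inf_{q\in\mathcal C_p}\sum_i\|q-g_i\|_p^p>\sum_i\|f-g_i\|_p^p.$$

For $p>1$, use that the infimum is attained. For $p=1$, use that $\mathcal C_1$ is closed and that $\sum_i|q-g_i|\ge\sum_i|f-g_i|+|q-f|$. The strict inequality gives $\kappa_p>1$. □

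*Proof of Theorem 2.2.* In each case we construct a map $\mathsf O_0$ that preserves order, commutes with constants, enforces the derivative constraints, and fixes every function satisfying them. Such a map is nonexpansive in the uniform norm. It fixes constants, so it preserves bounds on the range. We then take $\mathsf O=\mathsf O_0\mathsf T$.

(a) Put $\mathsf O_0=\mathsf U\mathsf V$. We must show that $\mathsf U$ preserves each constraint $\operatorname{tr}(BD^2g)\ge c$ of convex type. Let $N_t$ be the centered normal law with covariance $2tB$. For continuous periodic $g$, the constraint is equivalent to

$$N_t*g\ge g+ct\qquad\text{for all }t>0.$$

The set $\mathcal C^-$ is closed, convex and translation invariant, so it contains $N_t*\mathsf Ug-ct$. This function majorizes $N_t*g-ct\ge g$, and hence majorizes $\mathsf Ug$. That is the constraint for $\mathsf Ug$.

(b) Let $\mathsf V'$ take the lower envelope in $x'$, under the constraints of that group, for each fixed $x''$. Define $\mathsf U''$ correspondingly. Both preserve continuity, because the envelopes are nonexpansive. Put $\mathsf O_0=\mathsf U''\mathsf V'$.

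The value of an upper envelope at a fixed point $x''$ is a continuous convex functional that preserves order and commutes with constants. Its subgradients are therefore probability measures, and

$$\mathsf U''g(x',x'')=\sup_\nu\Big\{\int g(x',y)\,d\nu(y)-c_\nu\Big\}$$

for a family of probability measures $\nu$ and constants $c_\nu$ that do not depend on $x'$. If $g$ satisfies the constraints in $x'$, so does each function in braces. By Lemma A.1, so does $\mathsf U''g$.

(c) Write the second order bounds as $a_i\le\partial_i^2g\le b_i$, where $a_i\le0\le b_i$. For finite $b_i$, let $\mathsf U_i$ take the least majorant with second derivative at most $b_i$ on each line in direction $i$. It is obtained from the least concave majorant of $g-b_ix_i^2/2$. We show that it preserves all slope bounds and all lower bounds on own second derivatives.

For fixed $x_i$, the function $\mathsf U_ig$ is a supremum of convex combinations of slices of $g$, plus constants. This settles the bounds in the other coordinates.

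On a line in direction $i$, $\mathsf U_ig$ equals $g$ except on open intervals. On each of these it is a convex parabola or a line, lying above $g$ and meeting $g$ at both ends. Its slope at the left end respects any lower bound on the slope of $g$, and its slope at the right end respects any upper bound. By convexity, both bounds hold throughout the interval.

If $\partial_i^2g\ge a_i$, then $\mathsf U_ig-a_ix_i^2/2$ has a local supporting line from below at every interior point of the line. At points of contact it inherits one from $g$, and elsewhere $b_i\ge a_i$ supplies one. It is therefore convex.

Apply the $\mathsf U_i$ cyclically to $\mathsf Vf$. These maps are nonexpansive and preserve coordinatewise Lipschitz constants. Approximating $\mathsf Vf$ by Lipschitz functions shows that the iterates are equicontinuous. They are also increasing and bounded, so they converge uniformly. The limit $\mathsf O_0f$ retains the slope bounds and the lower bounds. It satisfies $\partial_i^2\,\mathsf O_0f\le b_i$ because it is the limit of the iterates ending in $\mathsf U_i$. □

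*Proof of Theorem 2.3.* A closed convex set with nonempty interior is the intersection of the half-spaces that are its unique supports at boundary points (Rockafellar (1970, Theorem 18.8)). So if the mix is not elliptic, some essential operator has order at least three, or is of order two and indefinite. It suffices to show that $\kappa_\infty\ge\kappa_0$ whenever Lemma A.2 applies to an essential operator $L$. Let $H_0$ be the corresponding boundary point.

Call a smooth function *strict* if $D^kg(x)\in\operatorname{int}A_k$ for all $k\le m$ and $x\in\mathcal J$. On the torus, $g_0=0$ is strict. On the cube, for small $\epsilon$, so is

$$g_0=\sum_{k=1}^m\epsilon^kP_k,\tag{A3}$$

where $P_k$ is a homogeneous polynomial of degree $k$ with $D^kP_k\in\operatorname{int}A_k$.

Fix an interior point $x_0$. For any $H\in\operatorname{int}A_m$ there is a strict $g_*$ with $D^mg_*(x_0)=H$. To construct it, let $P$ be homogeneous of degree $m$ in $x-x_0$, with $D^mP=H-D^mg_0(x_0)$. Let $\gamma$ be smooth, with values in $[0,1]$, equal to $1$ below $-2$ and to $0$ above $-1$. Put

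$$g_*=g_0+\gamma(\delta\log|x-x_0|)\,P.$$

The $j$th derivatives of the cutoff are $O(\delta|x-x_0|^{-j})$ for $j\ge1$, and its support shrinks to $x_0$ as $\delta\to0$. On that support, $D^mg_*$ is within $o(1)$ of the segment from $D^mg_0(x_0)$ to $H$. The lower derivatives converge uniformly to those of $g_0$. Thus $g_*$ is strict for small $\delta$.

Take $\eta,f,u_i$ from Lemma A.2, and an array $H_1$ with $\langle L,H_1\rangle=2\eta$. The arrays $H_1+D^mu_i(y)$ form a compact set, containing $H_1$, on which $L\ge\eta$. Fix $\lambda$ as in (F2), and construct $g_*$ with $H=H_0+\lambda H_1$. For small $\rho$, the functions

$$g_i(x)=g_*(x)+\lambda\rho^mu_i((x-x_0)/\rho)$$

belong to $\mathcal C$. They lie within $\lambda\rho^m$ of the function obtained by replacing $u_i$ with $f$.

Every $q\in\mathcal C$ satisfies $Lq\ge\langle L,H_0\rangle$, so $L(q-g_*)\ge-3\eta\lambda$ on $x_0+\rho\Omega$ when $\rho$ is small. Rescaling and applying Lemma A.2(ii) gives $\max_i\|q-g_i\|_\infty\ge\kappa_0\lambda\rho^m$. □

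*Proof of Corollary 2.1.* Parts (i) and (ii) follow from Theorems 2.2 and 2.3.

For (iv), take $L=\partial_1\partial_2$, with $\xi$ and $\zeta$ the first two coordinate vectors. The functions $a_\theta$ are then additive. Rescale them so that $B$ fits inside the cube, and apply (A1) and (A2).

In (iii), sufficiency follows from Theorem 2.2(c). For necessity, choose a remaining multi-index $\mathbf s$ that is not simple and is maximal in the coordinatewise order. Changing signs if necessary, assume that the constraints imply $\partial^{\mathbf s}g\ge0$. Put

$$g_0=\sum_{\mathbf t}\pm\,\epsilon^{|\mathbf t|}x^{\mathbf t}/\mathbf t!,$$

summing over the remaining inequalities with $\mathbf t\ne\mathbf s$ and using their signs. For small $\epsilon$, $g_0$ satisfies these inequalities strictly. It also satisfies all the equalities, and $\partial^{\mathbf s}g_0=0$. Let $\mathcal V$ be the span of the monomials $x^{\mathbf t}$ with $\mathbf t\le\mathbf s$ and $\mathbf t\ne\mathbf s$. Its members satisfy all the equalities, so $g_0+\tau v\in\mathcal C$ for each $v\in\mathcal V$ and small $\tau>0$.

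Let $Z$ be the product of the grids $\{0,1/s_i,\dots,1\}$, using $\{0\}$ when $s_i=0$. For each $z\in Z$ and $\sigma=\pm1$, there is a product $\pi(x)=\prod_i\pi_i(x_i)$ of monic polynomials of degrees $s_i$ such that

$$\pi(z)=0,\qquad\sigma\pi\ge0\ \text{ on }\mathcal J.$$

To obtain the zero, use one factor $(x_i-z_i)^2$ if some $s_i\ge2$, and otherwise one factor $x_i-z_i$, where $z_i\in\{0,1\}$. Since $\mathbf s$ is not simple, at least one factor remains. Choose the remaining factors from $x_j+1$ and $x_j-2$ to fix the sign.

Let $a$ bound all these finitely many $|\pi|$, and put $f=g_0-\tau x^{\mathbf s}$. For small $\tau$, each function $g=f+\tau(\pi-\sigma a)$ belongs to $\mathcal C$, lies within $\tau a$ of $f$, and has $g(z)=f(z)-\sigma\tau a$. So (2) forces $|q-f|\le(\kappa-1)\tau a$ on $Z$. The divided difference of order $\mathbf s$ over $Z$ is nonnegative for $q$ and equals $-\tau$ for $f$. Hence $\kappa$ is bounded away from $1$. □

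*Proof of Theorem 2.4.* Take $\kappa_0,\eta,\Omega,f,u_1,\dots,u_N$ from Lemma A.2 in $\mathbb R^d$. Fix $0<\epsilon<1/2$, and take $K,\psi$ from Lemma A.3. Define $h$ by

$$nh^{r+2\beta}=4r\epsilon^{-2}\|K\|_2^2\log n.\tag{A4}$$

*Step 1: the kernel estimator.* The integral version of (4) has bias at most $(1+\epsilon)h^\beta$. To pass to the sum, write $g(x+hy)$ as a Taylor polynomial in $y$ plus $h^\beta$ times a remainder. The mesh in $y$ is $(nh^r)^{-1/r}$, which decays like a power of $n$. The polynomial has bounded coefficients, so by Poisson summation its contribution to the discretization error decays faster than any power of $n$. The remainders are uniformly bounded and equicontinuous, so they contribute $o(h^\beta)$.

The noise at each point is normal with variance $(1+o(1))\|K\|_2^2/(nh^r)$. By (A4), its expected maximum in absolute value over a grid of mesh $n^{-2}$ is at most $(\epsilon+o(1))h^\beta$. The expected supremum of its gradient is $O(h^{-r-1})=O(n)$, so points off the grid add only $O(1/n)$. Thus

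$$\sup_{g\in\mathcal H}E\|\tilde g-g\|_\infty\le(1+2\epsilon+o(1))h^\beta.\tag{A5}$$

*Step 2: a family of functions.* Write points of $\mathbb R^r$ as $(x,z)$ with $x\in\mathbb R^d$. **All constants in this step are independent of $r$.** We use the Landau–Kolmogorov inequality along lines: if $|u|\le1$ and $[u]\le2$ on a whole Euclidean space, all directional derivatives of order at most $\beta$ are bounded by a constant depending only on $\beta$.

It follows that $\psi(x,0)\ge1/(1+\epsilon)$ on a ball in $\mathbb R^d$ of fixed radius. For some $x$ in this ball, $\|\psi(x,\cdot)\|_2\le C\|\psi\|_2$. Translate and normalize this slice so that its absolute value has maximum $1$ at the origin, where the slice is positive. Then multiply by $\chi_R$. For all large $R$ we obtain a function $\psi_1(z)$, supported in $|z|<R$, with

$$\psi_1(0)=\|\psi_1\|_\infty=1,\qquad[\psi_1]\le1+2\epsilon,\qquad\|\psi_1\|_2\le C\|\psi\|_2.$$

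Since the origin is a maximum and $\beta\ge3$, we also have $1-\psi_1(z)\le C|z|^2$, with $C$ independent of $R$.

Place sites $z_1,\dots,z_S$ at the points $2R,4R,\dots,2RS$ of the first $z$-axis, and put $\Psi(z)=\sum_s\psi_1(z-z_s)$. Fix a smooth $\varsigma$ on $[0,1]$ with $\varsigma(0)=0$, $v\le\varsigma(v)\le1$, and $\varsigma=1$ on $[1/2,1]$. Define

$$\vartheta(z)=R^2\varsigma(|z-z_s|^2/R^2)\quad\text{if }|z-z_s|<R,$$

and $\vartheta=R^2$ elsewhere. Then $[\vartheta]\le CR^{2-\beta}$, and there is $M$, independent of $R$, such that

$$M\vartheta\ge(1-\Psi)\max_i\|L(f-u_i)\|_\infty.\tag{A6}$$

We need three auxiliary functions of $x$. Let $P$ be a homogeneous polynomial of degree $m$ with $LP=1$. Choose a basis $\xi_1,\dots,\xi_d$ with every $L(\xi_j)\ne0$. Let $w$ be smooth, vanishing on an interval that contains all the sets $\xi_j\cdot\Omega$, with $w^{(m)}\ge0$ everywhere and $w^{(m)}=1$ outside a bounded interval. Put

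$$W_2(x)=\sum_jw(\xi_j\cdot x)/L(\xi_j).$$

Then $W_2=0$ on $\Omega$, $LW_2\ge0$ everywhere, and $LW_2\ge1$ outside some ball $\Omega'\supset\Omega$. Its derivatives of each order $m$ or more are bounded. Finally, let $W_1\in C_c^\infty$ agree with $P$ on $\Omega'$, and put $M'=MR^2\|LW_1\|_\infty$.

For $\mathbf i=(i_1,\dots,i_S)\in\{1,\dots,N\}^S$, define

$$G_{\mathbf i}(x,z)=f(x)+\sum_s(u_{i_s}-f)(x)\,\psi_1(z-z_s)+M\vartheta(z)W_1(x)+M'W_2(x)+2\eta P(x).$$

If $x\in\Omega'$ and $z_s$ is the site nearest to $z$, then (A6) gives

$$LG_{\mathbf i}=Lu_{i_s}+(1-\Psi)L(f-u_{i_s})+M\vartheta+M'LW_2+2\eta\ge\eta.$$

If $x\notin\Omega'$, the choice of $M'$ gives $LG_{\mathbf i}\ge2\eta$. At the sites,

$$G_{\mathbf i}(x,z_s)=u_{i_s}(x)+2\eta P(x),\qquad x\in\Omega.\tag{A7}$$

Now consider the $\beta$th directional derivatives of $(x,z)\mapsto G_{\mathbf i}(x/\ell,z)$, for $\ell\ge1$. The terms in which only $z$ is differentiated total at most $1+2\epsilon+CM\|W_1\|_\infty R^{2-\beta}$. Since $\beta>2$, we may fix $R$ so that this is at most $1+3\epsilon$. The other terms are $O(1/\ell)$. Fix $\ell$ so that the whole seminorm is at most $1+4\epsilon$.

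*Step 3: the constraints hold.* Let $L$ be essential at $H_0$. In (A3), take $D^mP_m=H_0$ and a sufficiently small scale parameter, and call the resulting polynomial $g_*$. Then $|g_*|\le1/2$ on $\mathcal I$, and $g_*$ satisfies the constraints of order below $m$ strictly on $\mathcal J$. Since $A_m$ is a cone, $L$ is essential at the constant array $D^mg_*$.

Let $(x_0,z_0)$ be the center of $\mathcal J$. Put

$$b=(1-\epsilon)h,\qquad t=\frac{b^\beta}{1+4\epsilon},\qquad S=\Big\lfloor\frac1{8Rb}\Big\rfloor,$$

$$g_{\mathbf i}(x,z)=g_*(x,z)+t\,G_{\mathbf i}\Big(\frac{x-x_0}{\ell b},\frac{z-z_0}{b}\Big).$$

Then $[g_{\mathbf i}]\le1$. The derivatives of $g_{\mathbf i}-g_*$ of order at most $m$ are $O(tb^{-m})$ on $\mathcal I$, which tends to zero because $\beta>m$. Moreover, $D^m(g_{\mathbf i}-g_*)/(tb^{-m})$ stays in a fixed compact set on which $L\ge\eta\ell^{-m}$. By (F2), all the $g_{\mathbf i}$ belong to $\mathcal H\cap\mathcal C$ for large $n$.

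*Step 4: the lower bound.* We use many independent sites, as in Korostelev (1993). Let $\hat g$ be any estimator with values in $\mathcal C$. Then $L(\hat g-g_*)\ge0$. Since $\hat g$ is continuous and $L$ involves only $x$, this holds on every slice with $z$ fixed. Hence

$$q_s(y)=t^{-1}(\hat g-g_*)(x_0+\ell by,\ z_0+bz_s)-2\eta P(y)$$

satisfies $Lq_s\ge-2\eta$ on $\Omega$. By Lemma A.2 there is a first index $\hat\imath_s$ with $\sup_\Omega|q_s-u_{\hat\imath_s}|\ge\kappa_0$. By (A7),

$$\|\hat g-g_{\mathbf i}\|_\infty\ge\kappa_0t\qquad\text{whenever }i_s=\hat\imath_s\text{ for some }s.\tag{A8}$$

Draw the $i_s$ independently and uniformly. Different indices $i_s$ affect disjoint blocks of observations. Let $p_{s,i}$ be the density of block $s$ when $i_s=i$. Let $\Delta$ be the largest Euclidean distance between two possible mean vectors of any one block. Riemann sums, (A4) and Lemma A.3 give, for large $n$,

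$$\Delta^2\le Cnb^{r+2\beta}\|\psi\|_2^2\le C'r(1-\epsilon)^r\log n,$$

where $C$ and $C'$ do not depend on $r$. Choose $r_0>d$ so that the right side is at most $(\log n)/(r+2\beta)$ for all $r\ge r_0$.

Under $p_{s,1}$, each ratio $p_{s,i}/p_{s,1}$ is at least $\exp(Z_i-\Delta^2/2)$, where $Z_i$ is centered normal with variance at most $\Delta^2$. Jensen's inequality gives

$$\int\min_ip_{s,i}\ \ge\ \exp(-\Delta^2/2-N\Delta)\ \ge\ n^{-1/(2r+4\beta)-o(1)}.$$

The $i_s$ are independent given the data. The posterior probability that $i_s=\hat\imath_s$ is at least the smallest posterior probability at site $s$, which depends only on block $s$. Therefore

$$P(i_s\ne\hat\imath_s\text{ for all }s)\le\prod_{s=1}^S\Big(1-\frac1N\int\min_ip_{s,i}\Big).$$

The right side does not depend on $\hat g$, and tends to zero because $S=n^{1/(r+2\beta)-o(1)}$. By (A8), $R_n^c\ge(1-o(1))\kappa_0t$. Together with (A5), this bounds the limit inferior in (5) from below by

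$$\frac{\kappa_0(1-\epsilon)^\beta}{(1+4\epsilon)(1+2\epsilon)}.$$

This exceeds any given $\kappa<\kappa_0$ when $\epsilon$ is small. If $L$ has an interaction, Lemma A.2 allows $\kappa_0$ to be arbitrarily close to $2$. □
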